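# Oracle-Efficient Reinforcement Learning in Factored Block MDPs with a Near-Optimal Exponent

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Factored Block MDP, an agent sees rich observations emitted by $d$ hidden binary factors, each with at most $\kappa$ unknown parents. The known guarantee for this setting (Misra et al., 2021) scales as $d^{16\kappa}$ and requires a margin and a reachability condition. We give an algorithm, `InfoFactor`, that requires neither. Using least-squares and planning oracles, it learns a factored latent model within squared Hellinger distance $\varepsilon$ of the environment under every policy, from a number of episodes that scales as $d^{\kappa+3}/\varepsilon$. The model yields a policy cover at rate $1/\eta$ for the factor values reachable with probability $\eta$. Under the two earlier conditions it also identifies the true factors and dynamics. A lower bound shows that the coefficient of $\kappa$ in the exponent, the rate in $\eta$ and $\varepsilon$, and the dependence on the decoder class are simultaneously optimal up to logarithms.

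## 1 Introduction

Consider a camera above a warehouse with a hundred bays, each either full or empty. There are $2^{100}$ states, but each bay is affected by only a few others and occupies its own part of the image. An agent that exploits this structure must find out which pixels belong together, how to read a bay from its pixels, and which bays affect which. It must do so while learning to explore.

Misra et al. (2021) formalized this problem as the Factored Block MDP and solved it with the algorithm `FactoRL`. Their theorem has three limitations. First, its sample complexity grows as $d^{16\kappa}$, although there are only $\binom d\kappa$ candidate parent sets. Second, it needs a *margin*: the two values of a factor must be distinguishable by what preceded them. This excludes a bay that is filled by a coin flip and matters later. Third, it needs *reachability*: every possible assignment to $2\kappa$ factors must be reachable with probability $\eta_{min}$. A single rare event can therefore ruin the bound.

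For non-factored Block MDPs, oracle-efficient algorithms without such conditions are known (Zhang et al., 2022; Mhammedi et al., 2023). They pay polynomially in the number of latent states, which here is $2^d$. We therefore ask: *can a Factored Block MDP be learned oracle-efficiently, without margin or reachability, at a cost close to the number of candidate parent sets?*

**Contributions.** We answer yes (Theorem 1), and we show that the number of candidate parent sets must be paid (Theorem 2). The algorithm has three parts.

1. It groups the observation's atoms by factor before exploring, so this cost is additive (Section 3).
2. It learns decoders by maximizing empirical mutual information with both the past and the future. One sweep over the decoders suffices, because substituting a true decoder never lowers the objective by more than statistical noise. This removes the margin (Section 4).
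3. It explores by testing its model against rival parent sets. Each round is charged to one candidate set rather than to a pair of them, which gives $d^\kappa$ rather than $d^{2\kappa}$ (Section 4).

Related work and the sources of the ideas we use are discussed in Appendix A.

*We know of no earlier oracle-efficient guarantee for this setting that avoids margin and reachability, or that has exponent $\kappa+O(1)$.*

## 2 The Factored Block MDP Setting

**Notations.** We write $[n]=\{1,\dots,n\}$, and $s[I]$ for the coordinates of $s$ in $I$. The squared Hellinger distance is $\mathsf D^2(P,Q)=1-\int\sqrt{dP\,dQ}$, and $\mathrm{TV}(P,Q)=\sup_E|P(E)-Q(E)|$. The letters $C,c$ denote positive universal constants. The notation $\widetilde O$ hides factors polynomial in $\kappa$ and in the logarithms of $d,H,A,1/\varepsilon,1/\beta$ and $\ln(m|\mathcal F||\Phi|/\delta)$.

**Definition 1** (Misra et al., 2021). *A **Factored Block MDP** has horizon $H$, a set of $A$ actions, and hidden states $s_h\in\{0,1\}^d$ with $s_1=0$. Given $(s_{h-1},a_{h-1})$, the factors of $s_h$ are drawn independently:*
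$$s_h[j]\sim T_{h,j}(\cdot\mid s_{h-1}[pt_h(j)],a_{h-1}),\qquad |pt_h(j)|\le\kappa .$$
*The agent sees an observation $x_h$ made of $m$ atoms. A partition $ch_h(1),\dots,ch_h(d)$ of $[m]$ cuts it into patches $x_h^i=x_h[ch_h(i)]$. These are drawn independently as $x_h^i\sim q_{h,i}(\cdot\mid s_h[i])$, where $q_{h,i}(\cdot\mid0)$ and $q_{h,i}(\cdot\mid1)$ have disjoint supports.*

The objects $T,q,pt,ch$ are unknown. We take $1\le\kappa\le d$ and pad every parent set to size $\kappa$. The first observation carries no information, so we replace it by a dummy on which all decoders return $0$. Policies may be randomized and history-dependent. Let $\mathcal S_h$ be the set of states reachable at step $h$, and let $\eta_h(I,z)=\max_\pi\mathbb P_\pi(s_h[I]=z)$.

**Model Class.** We are given a finite class $\Phi$ of maps from tuples of atoms to $\{0,1\}$, and a finite class $\mathcal F$ of maps from pairs of atoms to $[0,1]$. There is no class of emission distributions.

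**Technical Assumptions.** Fix atoms $u\ne v$ and a distribution $\rho$ on $\mathcal S_h$. Let $P_\rho$ be the law of $(x_h[u],x_h[v])$ when $s_h\sim\rho$, and let $Q_\rho$ be the product of its marginals.

**Assumption 1** (Decoder Realizability). *For all $h,i$, some $\phi^\star_{h,i}\in\Phi$ satisfies $\phi^\star_{h,i}(x^i_h)=s_h[i]$ almost surely under every policy.*

**Assumption 2** (Atom Dependence). *There is $\beta\in(0,1]$ such that the following hold at every step $h\ge2$.*

*(a) Within each $ch_h(i)$, the pairs $u,v$ with $\inf_\rho \mathrm{TV}(P_\rho,Q_\rho)\ge\beta$ form a connected graph.*

*(b) For all $u\ne v$ and $\rho$, some $f\in\mathcal F$ is within $\beta/200$ of $dP_\rho/d(P_\rho+Q_\rho)$ in $L^2((P_\rho+Q_\rho)/2)$.*

Both follow from Assumptions 2 and 3 of Misra et al. (2021). They require the complete graph in (a) and exact realizability in (b). Their realizability condition also forces a member of $\Phi$ to separate the two values of each non-constant factor. This gives Assumption 1 after relabeling values and adding the two constant maps to $\Phi$.

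**Computational Oracles.** We use least squares over $\mathcal F$ and two further oracles.

- `REG` receives weighted examples, each with a discrete tag, $r\le\kappa+1$ patches and a binary label. It returns $\phi_1,\dots,\phi_r\in\Phi$ and a lookup table on (tag, decoded bits) that minimize the weighted square loss.
- `planner` receives a known factored MDP, an event $\{\hat s_h[I]=b\}$ and an accuracy $\alpha$. It returns a policy whose probability of reaching the event is within $\alpha$ of the maximum, together with that probability.

`FactoRL` uses the same planner and also uses least squares through a decoder bottleneck. Its outer regressor class is abstract. Ours is explicitly the class of tables over decoded parents, with a tag in place of the action.

**Task Definition.** A *latent model* consists of decoders $\hat\phi_{h,i}\in\Phi$, parent sets of size $\kappa$, and transition tables $\widehat T_{h,j}$. It defines learned states by $\hat s_h[i]=\hat\phi_{h,i}(x_h^i)$.

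**Definition 2** (Accurate Model). *A latent model is **$\varepsilon$-accurate** if there are patch distributions $\hat q_{h,i}(\cdot\mid y)$ with two properties. First, $\hat\phi_{h,i}=y$ almost surely under $\hat q_{h,i}(\cdot\mid y)$, for each $y$ that $\widehat T_{h,i}$ can output. Second,*
$$\sup_\pi\ \mathsf D^2(\mathbb P_\pi,\widehat{\mathbb P}_\pi)\le\varepsilon,$$
*where $\mathbb P_\pi$ and $\widehat{\mathbb P}_\pi$ are the laws of $(a_1,x_2,\dots,a_{H-1},x_H)$ in the environment and in the Factored Block MDP $(\widehat T,\hat q)$.*

This definition compares whole observation sequences, and it is meaningful even when the true factors cannot be identified. The algorithm never computes $\hat q$.

## 3 Discovering Emission Structure without Exploration

Atoms from different factors are independent given the parents of either factor. `FactoRL` fixes those parents by using the previous step's decoder. Without a margin that decoder may not be available yet: a factor set by a coin flip can only be learned from its consequences. We instead use the observed dependence itself to find the right conditioning event.

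**Dependence Test.** `DepTest` takes independent samples of $(x_h[u],x_h[v])$, with law $P$ and product of marginals $Q$. On half of them it fits $\hat f\in\mathcal F$ by least squares, to tell real pairs (label 1) from pairs assembled from two samples (label 0), with equally likely labels. It returns the *witness* $E=\{\hat f>1/2\}$ and an estimate of $P(E)-Q(E)$ from the other half. The pair *passes* if the estimate is at least $3\beta/4$.

**Algorithm 1** `GroupAtoms`

1. Collect four batches of $n_{\rm ind}$ episodes, always playing one fixed action.
2. For $h=2,\dots,H$, do the following for each pair $u<v$.
   - (a) Run `DepTest` on batch 1 to get a witness $E$.
   - (b) For each value $w$ of $x_h[v]$ in batch 2, use batch 3 to regress the label $\mathbf 1\{(x_h[u],w)\in E\}$ on $\kappa$ patches of $x_{h-1}$. Call `REG` for every set of $\kappa$ patches and keep the best fit.
   - (c) For each $w$, let $\mathcal C_w$ be the event that the $\kappa$ fitted decoders take their most frequent joint value in batch 3. Run `DepTest` on the episodes of batch 4 that lie in $\mathcal C_w$.
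   - (d) Link $u$ and $v$ if they pass all these tests.

   Let $\widehat{ch}_h$ be the connected components of the links, and move to step $h+1$.

If $u$ and $v$ belong to different factors but are dependent, some slice of the witness is a noisy reading of the factor behind $u$. Regressing that reading on the past finds an event on which the dependence nearly vanishes.

## 4 InfoFactor: Learning and Exploring with Mutual Information

The constants $N,B,\alpha$ are set in Appendix C.

**Algorithm 2** `InfoFactor`

1. Run `GroupAtoms`. Let $\pi_1$ be arbitrary.
2. For $t=1,\dots,N$:
   - (a) For each $h\ge2$, start a new episode, follow $\pi_t$ to step $h-1$, take a uniform action $a$, and add $(x_{h-1},a,x_h)$ to the dataset $\mathcal D_h$.
   - (b) Run `FitModel`.
   - (c) For each target $(h,j,K,b)$, defined below, call `planner` with accuracy $\alpha$. Let $\omega(b)$ be the returned probability.
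   - (d) If $\omega(b)U(b)\le\alpha$ for all targets, return the model. Otherwise let $\pi_{t+1}$ be the policy of a violating target, composed with $\hat\phi$.

**Decoding Factors and Estimating the Model.** Call a pair $(h,j)$ with $h\ge2$ a *family*. A *configuration* $\mathsf c$ for it consists of a set $K$ of $\kappa$ factors, a decoder for each patch $x_{h-1}^i$ with $i\in K$, and a decoder for $x_h^j$. We call these $\kappa+1$ positions *slots*. Let $Z$ be the decoded parent bits together with the action, and let $Y$ be the decoded child bit. The *score* is
$$J(\mathsf c)=t\cdot \mathrm{MI}(Y;Z),$$
where $\mathrm{MI}$ is empirical mutual information on $\mathcal D_h$. One call to `REG` maximizes a score over its decoders to within an additive $2$ (Lemma 2).

**Algorithm 3** `FitModel`

1. For each family, maximize $J$ over the decoders for every $K$, and keep the best configuration. Call its parent set $\widehat K_{h,j}$.
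2. For each patch $(h,i)$ with $h\ge2$ in turn, let $\mathcal N$ be the set of families that read it. These are $(h,i)$ and every $(h+1,j)$ with $i\in\widehat K_{h+1,j}$. Place one decoder $\hat\phi_{h,i}$ in the corresponding slot of all of them. Choose it to maximize the sum of their scores to within $2|\mathcal N|$, holding the other slots fixed.
3. Let $\widehat T_{h,j}$ be the empirical law of $Y$ given $Z$. For unseen values of $Z$, use the empirical marginal of $Y$.

**Choosing Where to Explore.** Fix a family, with $\widehat K=\widehat K_{h,j}$, and any set $K$ of $\kappa$ factors. Put $I=K\cup\widehat K$. For a *cell* $b\in\{0,1\}^I$, let $n(b)$ count the samples in $\mathcal D_h$ with $\hat s_{h-1}[I]=b$. Let $b^\circ$ be the most frequent cell that agrees with $b$ on $K$. Ties are broken in a fixed order, so $b^\circ$ depends only on $b[K]$. Define
$$\Delta(b)=\max_a\mathsf D^2\big(\widehat T_{h,j}(\cdot\mid b[\widehat K],a),\widehat T_{h,j}(\cdot\mid b^\circ[\widehat K],a)\big),\qquad \gamma(b)=\min\Big\{1,\frac B{n(b^\circ)}\Big\},$$
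and $U(b)=\Delta(b)+\gamma(b)$.

If $K$ is the true parent set, the predictions at $b$ and $b^\circ$ should agree. We call $K$ *consistent* if $n(b)\Delta(b)\le4B$ for all $b$. A *target* is a tuple $(h,j,K,b)$ with $K$ consistent. The event to be reached is $\{\hat s_{h-1}[I]=b\}$.

## 5 Theoretical Analysis and Discussion

**Theorem 1** (Main Theorem). *Let Assumptions 1 and 2 hold, and let $\varepsilon,\delta\in(0,1/2]$. With probability at least $1-\delta$, `InfoFactor` recovers $ch_h$ up to relabeling for every $h\ge2$ and returns an $\varepsilon$-accurate latent model. It uses*
$$\widetilde O\left(\Big(\frac{Cd}{\kappa}\Big)^{\kappa}\,\frac{d^3H^3A\,\big(A+\ln(|\Phi|/\delta)\big)}{\varepsilon}\;+\;\frac{4^\kappa\ln(m|\mathcal F||\Phi|/\delta)}{\beta^2}\right)$$
*episodes. The number of oracle calls and the remaining running time are polynomial in this quantity and $m$.*

Since $(C/\kappa)^\kappa$ is bounded, the dependence on $d$ is $\widetilde O(d^{\kappa+3})$.

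An accurate model lets the agent control the *true* factors, whether or not it can identify them. Let $\pi_{h,I,b}$ be the planner's policy for $\{\hat s_h[I]=b\}$ at accuracy $\varepsilon$, composed with $\hat\phi$.

**Corollary 1** (Policy Cover). *For an $\varepsilon$-accurate model and any $h,I,z$, some $b\in\{0,1\}^I$ satisfies*
$$\sqrt{\mathbb P_{\pi_{h,I,b}}(s_h[I]=z)}\ \ge\ \sqrt{\eta_h(I,z)}-4\sqrt{2^{|I|}\varepsilon}.$$
*In particular, if $\varepsilon\le2^{-|I|}\eta/200$ and $\eta_h(I,z)\ge\eta$, this policy reaches $s_h[I]=z$ with probability at least $\eta_h(I,z)/2$.*

To identify the factors we use the two extra conditions of Misra et al. (2021).

- *Reachability $\eta$:* for $|I|\le2\kappa$, each $\eta_h(I,z)$ is zero or at least $\eta$.
- *Margin $\sigma$:* for each non-constant factor, draw a reachable parent value and an action uniformly. Their conditional laws given $s_h[j]=0$ and given $s_h[j]=1$ are at TV distance at least $\sigma$.

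**Corollary 2** (Identification). *Assume also reachability $\eta$ and margin $\sigma$, and let $\varepsilon\le c\,3^{-\kappa}\sigma^2\eta^2$. Put $\xi=5\cdot3^\kappa\varepsilon/\eta$ and $\varrho=64\xi/(\sigma^2\eta)$. With probability at least $1-\delta$, after a post-processing step that uses no samples, there are coordinatewise bijections $\theta_h$ of $\{0,1\}^d$ such that for all $s\in\mathcal S_{h-1}$, $s'\in\mathcal S_h$ and $a$,*
$$\mathbb P\big(\hat s_h\ne\theta_h(s')\mid s_h=s'\big)\le d\varrho,\qquad \mathrm{TV}\big(T_h(\cdot\mid s,a),\widehat T_h(\theta_h(\cdot)\mid\theta_{h-1}(s),a)\big)\le d\varrho+\sqrt{2d\xi}.$$

Taking $\varepsilon=c\,3^{-\kappa}\sigma^2\eta^4/(\kappa dH^2)$ makes these two errors at most $\eta^2/(\kappa H)$ and $\eta/(8H)$. With Corollary 1, this gives all three conclusions of Theorem 1 of Misra et al. (2021).

**Theorem 2** (Lower Bound). *Let $d\ge2\kappa+1$, $A\ge2$, $\eta\in(0,1]$ and $\ell\in\mathbb N$. Let $k$ be the largest power of two with $\kappa k\le d-1$, and put $Q=Ak^\kappa\ge A(d/3\kappa)^\kappa$. Suppose $Q\ge16$ and $H\ge\kappa\log_2k+2$.*

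*There is a family of Factored Block MDPs with known $ch$, reachability $\eta$, margin $3/4$, and a realizable class with $\ln|\Phi|=\Theta(\ell\ln(Q\ell/\eta))$, such that the following holds. Suppose an algorithm outputs two policies and, on every member of the family, with probability at least $1/2$ one of them reaches $s_H[d]=1$ with at least half the optimal probability. Then the algorithm needs more than $Q\ell/(8\eta)$ episodes.*

*The same bound holds for learning an $(\eta/400)$-accurate model with probability at least $1/2$.*

**Discussion.** The proofs are in Appendices B–F. When $\ln|\Phi|\ge A$, in the range of Theorem 2 and apart from the grouping cost, the two theorems place the cost of an $\varepsilon$-accurate model at
$$\Theta(d/\kappa)^{\kappa}\cdot A\ln|\Phi|/\varepsilon,$$
up to a factor $d^3H^3$ and those hidden in $\widetilde O$. Thus the costs of the unknown graph and the unknown decoder multiply.

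An accurate model also predicts the expected value of any return in $[0,H]$ to within $H\sqrt{2\varepsilon}$, for every policy. Planning for a reward on the learned states is therefore near-optimal among all observation-based policies.

**Comparison with FactoRL.** The first column is read from Appendix D.7 of Misra et al. (2021). When no factor is constant, their bound improves to $d^{12\kappa+O(1)}$, $A^2$ and $\ln(1/\delta)$.

| | `FactoRL` | Cover (Cor. 1) | Identification (Cor. 2) | Lower bound |
|---|---|---|---|---|
| Margin, reachability | required | not required | required | holds with both |
| Factors | $d^{16\kappa+O(1)}$ | $d^{\kappa+3}$ | $d^{\kappa+4}$ | $(d/3\kappa)^\kappa$ |
| Reach probability | $\eta^{-8}$ | $\eta^{-1}$ | $\eta^{-4}$ | $\eta^{-1}$ |
| Actions | $A^6$ | $A^2$ | $A^2$ | $A$ |
| Confidence | $\delta^{-2}$ | $\ln(1/\delta)$ | $\ln(1/\delta)$ | |
| Atom dependence | $\beta^{-4}$ | $\beta^{-2}$, additive | $\beta^{-2}$, additive | |
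| Horizon | $H^3$ | $H^3$ | $H^5$ | |

**Conclusion.** Factored Block MDPs can be learned oracle-efficiently without margin or reachability, with exponent $\kappa+O(1)$ in the number of factors. We have not shown that the factor $d^3H^3$ or the $A^2$ term is necessary, and our identification bound has a worse power of $H$ than `FactoRL`. Like that algorithm, ours relies on oracles that are hard to implement in the worst case.

## Appendix Organization

- Appendix A discusses related work.
- Appendix B analyzes `GroupAtoms`.
- Appendix C proves Theorem 1.
- Appendix D proves Corollaries 1 and 2.
- Appendix E proves Theorem 2.
- Appendix F collects standard tools (Lemmas 11–13).

## A Related Work

The closest work is Misra et al. (2021), from which we take the setting and the plan of grouping atoms before decoding them. Testing dependence by classifying real and shuffled pairs follows that paper and Sen et al. (2017).

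Algorithms for Block MDPs (Du et al., 2019; Misra et al., 2020; Zhang et al., 2022; Mhammedi et al., 2023) pay polynomially in the number of latent states. Algorithms for low-rank MDPs (Agarwal et al., 2020; Huang & Cheng, 2026) pay polynomially in the rank. Both quantities can be $2^d$ here. Amortila et al. (2024) show that tractable latent dynamics need not remain tractable under rich observations.

When factors are observed, Strehl et al. (2007) and Rosenberg & Mansour (2021) compare candidate parent sets on their unions, and our consistency test adapts that idea. Diuk et al. (2009) obtain a cost nearly linear in the number of candidates, with a matching lower bound for their prediction problem. Our analysis obtains the same additive accounting when the factors are hidden and the decoders change every round.

The link between likelihood and empirical mutual information goes back to Chow & Liu (1968) and, for learned classes, to Brown et al. (1992). Mutual information is also a common representation objective in empirical RL (Kim et al., 2019). We use the martingale analysis of likelihood as in Agarwal et al. (2020), Hellinger change of measure as in Foster et al. (2021; 2024), and a potential argument in the style of Xie et al. (2023).

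## B Analysis of Emission Structure Discovery

**Lemma 1** (Dependence Test). *Given $C\beta^{-2}\ln(2|\mathcal F|/\delta')$ samples from $P=P_\rho$, with probability at least $1-\delta'$ the witness satisfies $P(E)-Q(E)\ge\mathrm{TV}(P,Q)-\beta/16$, and the estimate is within $\beta/8$ of $\mathrm{TV}(P,Q)$.*

*Proof.* The regression function is $f^\star=dP/d(P+Q)$. Lemma 12 and Assumption 2(b) give $\|\hat f-f^\star\|\le\beta/64$ in $L^2((P+Q)/2)$.

The set $E^\star=\{f^\star>1/2\}$ attains the TV distance. On $E\triangle E^\star$ we have $|f^\star-1/2|\le|\hat f-f^\star|$. Hence
$$\mathrm{TV}(P,Q)-(P(E)-Q(E))=\int_{E\triangle E^\star}|2f^\star-1|\,d(P+Q)\le4\|\hat f-f^\star\|\le\beta/16.$$
By Hoeffding's inequality, the held-out estimate of $P(E)-Q(E)$ has error at most $\beta/16$. ∎

**Theorem 3** (Learning $ch$). *For some $n_{\rm ind}=\widetilde O(4^\kappa\beta^{-2}\ln(m|\mathcal F||\Phi|/\delta))$, `GroupAtoms` recovers $ch_2,\dots,ch_H$ with probability at least $1-\delta/2$.*

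*Proof.* We analyze step $h$ as if it were given the true $ch_{h-1}$. If all these idealized steps succeed, the actual run agrees with them by induction.

*Concentration.* Let $\zeta=\beta^2/2^{\kappa+5}$. The label in step 2(b) depends on one atom. Its regression function is therefore a table on $\kappa$ true decoders, so the fit has nonpositive empirical excess loss.

The fitted table has empirical means as entries, and we set unused entries to $0$. The fit thus lies in a fixed class of size at most $(d|\Phi|)^\kappa(n_{\rm ind}+1)^{2^{\kappa+1}}$. By Lemma 12, its squared $L^2$ error is at most $\zeta$.

Hoeffding's inequality, applied to all choices of patches, decoders and values, gives $\mathbb P(\mathcal C_w)\ge2^{-\kappa-1}$. Batch 4 then contains at least $2^{-\kappa-2}n_{\rm ind}$ episodes in $\mathcal C_w$. Conditioning on an event of $x_{h-1}$ only changes the law of $s_h$, so Lemma 1 applies to every test.

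There are $O(Hm^2n_{\rm ind})$ such events. For the stated $n_{\rm ind}$ they all hold with probability at least $1-\delta/4$.

*Same factor.* The pairs in Assumption 2(a) have all estimates at least $7\beta/8$, so they are linked.

*Different factors.* Let $u\in ch_h(i)$ and $v\in ch_h(j)$ with $i\ne j$. It suffices to find one test with TV distance at most $\beta/2$, since its estimate is then at most $5\beta/8$.

Let $\nu_u$ be the law of $x_h[u]$ given $s_h[i]=1$ minus its law given $s_h[i]=0$. Write $2\lambda_u\le2$ for the total mass of $|\nu_u|$. Define $\nu_v,\lambda_v$ likewise. Conditionally on any event $\mathcal C$ of $x_{h-1}$,
$$P-Q=\chi_{\mathcal C}\,\nu_u\otimes\nu_v,\qquad \mathrm{TV}(P,Q)=2|\chi_{\mathcal C}|\lambda_u\lambda_v,\qquad \chi_{\mathcal C}:=\mathrm{Cov}(s_h[i],s_h[j]\mid\mathcal C).\tag{1}$$

Let $\chi$ be the unconditional covariance. We may assume $2|\chi|\lambda_u\lambda_v>\beta/2$, since otherwise test (a) suffices. The witness then attains at least $7/8$ of the TV distance. So the function $G(w)=\nu_u(\{y:(y,w)\in E\})$ satisfies
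$$|G|\le\lambda_u,\qquad\Big|\int G\,d\nu_v\Big|\ge\tfrac74\lambda_u\lambda_v .$$
As $|\nu_v|$ has mass $2\lambda_v$, the set $\{w:|G(w)|\ge\lambda_u/2\}$ has $|\nu_v|$-measure at least $\lambda_v$.

The law of $x_h[v]$ dominates $|\chi|\,|\nu_v|$, because $|\chi|\le\min_z\mathbb P(s_h[j]=z)$. The set above therefore has probability at least $|\chi|\lambda_v\ge\beta/4$. Batch 2 contains such a $w$ for every pair and step, except with probability $Hm^2e^{-\beta n_{\rm ind}/4}\le\delta/4$.

Fix this $w$, and let $p_i=\mathbb P(s_h[i]=1\mid x_{h-1})$. The regression function in step 2(b) is a constant plus $G(w)p_i$. The fit is constant on $\mathcal C=\mathcal C_w$, so
$$G(w)^2\,\mathrm{Var}(p_i\mid\mathcal C)\le2^{\kappa+1}\zeta=\beta^2/16 .$$
The two factors are independent given $x_{h-1}$. Hence $|\chi_{\mathcal C}|=|\mathrm{Cov}(p_i,p_j\mid\mathcal C)|\le\frac12\sqrt{\mathrm{Var}(p_i\mid\mathcal C)}$. By (1), the TV distance on $\mathcal C$ is at most $2|G(w)|\sqrt{\mathrm{Var}(p_i\mid\mathcal C)}\le\beta/2$.

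Thus no link joins different factors, and the links within each factor connect it. ∎

## C Theoretical Analysis of InfoFactor

We condition on the success of `GroupAtoms`. Let $M=\binom d\kappa$ and
$$L=C\big(\kappa\ln(2d|\Phi|)+2^\kappa A\ln(N+1)+\ln(H/\delta)\big),$$
$$\Lambda=10\kappa dAL,\qquad B=33\Lambda,\qquad \alpha=\frac{\varepsilon}{21\cdot4^\kappa dH}.$$
Here $N$ is the least positive integer with
$$N\alpha\ge10^4\cdot16^\kappa\, dHM\Lambda\ln(N+2).\tag{2}$$

For a family $(h,j)$, write $K^\star=pt_h(j)$. Let $\mathsf c^\star$ be the configuration with parent set $K^\star$ and the true decoders. For a decoder applied to a patch, $W(y\mid z)$ is the probability that it outputs $y$ when the patch's factor equals $z$. This probability does not depend on the policy. We write $\mathrm{Ent}$ for empirical entropy on $\mathcal D_h$, including that of hidden variables.

### C.1 Maximizing the Score with Least Squares

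**Lemma 2** (Oracle Reduction). *One call to `REG` on $O(t^4)$ examples maximizes a score over any subset of its slots to within $2$. One call on $O(rt^4)$ examples maximizes a sum of $r$ scores over a shared decoder to within $2r$.*

*Proof.* For each $k\in[2t^2]$, create two kinds of examples with tag $k$:

- the $t$ real transitions, with label 1 and weight $1/k$;
- all $t^2$ combinations of $(x_{h-1},a)$ from one transition and $x_h^j$ from a possibly equal one, with label 0 and weight $1/t^2$.

Append the action and the bits of the fixed slots to the tag.

Fix the decoders. Let $n_{zy},n_z,n_y$ be the counts of $(Z,Y)$ in the real data. Pairs with $n_{zy}=0$ contribute no loss. For the others put $r_{zy}=t^2n_{zy}/(n_zn_y)$. The best table entry for $(k,z,y)$ has loss $n_{zy}/(k+r_{zy})$. Comparison with an integral gives, for $r>0$,
$$-\frac1r\le\sum_{k=1}^{2t^2}\frac1{k+r}-\ln\frac{2t^2}r\le\frac r{2t^2}.$$
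Moreover,
$$\sum\frac{n_{zy}}{r_{zy}}\le1,\qquad\sum \frac{n_{zy}r_{zy}}{2t^2}\le\frac12\sum\frac{n_{zy}}{n_y}\le1,\qquad\sum n_{zy}\ln\frac{2t^2}{r_{zy}}=t\ln(2t)-J.$$
So for every choice of decoders, the optimal loss is within $1$ of $t\ln(2t)-J$. For a sum of scores, use disjoint tags. ∎

### C.2 Learning Decoders and a Model

We apply Lemma 13(a) to two kinds of prediction problem, for each family and configuration.

- *Type I.* The context is $(x_{h-1},a)$ and the outcome is $(S,Y)$, where $S=s_h[j]$. The true kernel is $p=T_{h,j}(S\mid s_{h-1}[K^\star],a)\,W(Y\mid S)$. The alternatives have the form $p'=T'(Y\mid Z)\,r'(S\mid Y)$.
- *Type II.* Fix a slot. Let $V$ be its decoded bit and $S$ the true factor of its patch. Let $R$ consist of the other $\kappa$ decoded bits and the action. The context is $(S,R)$ and the outcome is $V$. The last action is drawn independently of the observation, so the true kernel is $W(V\mid S)$. The alternatives are tables $p'(V\mid S,R)$.

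**Lemma 3** (Good Event). *With probability at least $1-\delta/2$, the following hold for all $t\le N$.*

*(a) The conclusion of Lemma 13(a) holds with $\ell=L$ for all Type I and Type II problems whose alternative tables have entries that are fractions with denominator at most $N$.*

*(b) Consider any event that fixes the outputs of decoders from $\Phi$ on at most $2\kappa$ patches of $x_{h-1}$, one decoder per patch. Its count $n$ in $\mathcal D_h$ and its expected count $\bar n=\sum_{\tau\le t}\mathbb P_{\pi_\tau}(\text{event})$ satisfy $n\le2\bar n+L$ and $\bar n\le2n+2L$.*

*Proof.* Each alternative has at most $2^{\kappa+1}A$ free entries, and each entry has at most $(N+1)^2$ values. The families, configurations, slots and events number at most $H(2d|\Phi|)^{O(\kappa)}$. Apply Lemma 13 and a union bound. ∎

We work on this event from now on. Part (a) covers all empirical tables.

**Lemma 4** (Score Controls Error). *For any configuration $\mathsf c$, let $p'$ be the Type I alternative built from the empirical tables. Then*
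$$\sum_{\tau\le t}\mathbb E_{x_{h-1}\sim\pi_\tau,\ a\text{ uniform}}\,\mathsf D^2(p,p')\le\tfrac12\big(J(\mathsf c^\star)-J(\mathsf c)\big)+L.$$

*Proof.* The log-likelihood of $p'$ on $\mathcal D_h$ is
$$-t\,\mathrm{Ent}(Y\mid Z)-t\,\mathrm{Ent}(S\mid Y)=J(\mathsf c)-t\,\mathrm{Ent}(S,Y).$$
Empirical tables maximize likelihood, so the log-likelihood of $p$ is at most
$$-t\,\mathrm{Ent}(S\mid s_{h-1}[K^\star],a)-t\,\mathrm{Ent}(Y\mid S)=J(\mathsf c^\star)-t\,\mathrm{Ent}(S,Y).$$
The unobserved term $\mathrm{Ent}(S,Y)$ cancels, and Lemma 3(a) gives the claim. ∎

**Lemma 5** (Replacement). *Replacing the decoder in any one slot by the true decoder lowers the score by at most $2L$.*

*Proof.* Apply Lemma 3(a) to the Type II problem with the empirical table. The left side is nonnegative, so
$$0\le\tfrac t2\big(\mathrm{Ent}(V\mid S,R)-\mathrm{Ent}(V\mid S)\big)+L.$$
That is, $t\,\mathrm{MI}(V;R\mid S)\le2L$.

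For the child slot we have $R=Z$, and $\mathrm{MI}(V;Z)\le\mathrm{MI}(S;Z)+\mathrm{MI}(V;R\mid S)$.

For a parent slot write $R=(Y,Z')$. Then
$$\mathrm{MI}(Y;V,Z')\le\mathrm{MI}(Y;S,Z')+\mathrm{MI}(Y;V\mid S,Z')\le\mathrm{MI}(Y;S,Z')+\mathrm{MI}(V;R\mid S).\qquad∎$$

**Emissions of the Learned Model.** Fix a round $t$. Let $\hat r_{h,j}(z\mid y)$ be the empirical law of $s_h[j]$ given $\hat s_h[j]$ on $\mathcal D_h$, and set
$$\hat q_{h,j}(\cdot\mid y)=\sum_z\hat r_{h,j}(z\mid y)\;q_{h,j}(\cdot\mid z,\ \hat\phi_{h,j}=y).$$
Every conditional law with positive weight is almost surely well defined. If $y$ was never seen, then $\widehat T_{h,j}$ never outputs it, and we choose $\hat r(\cdot\mid y)$ and $\hat q(\cdot\mid y)$ arbitrarily. Thus $\hat q$ has the first property in Definition 2.

Let $P_{h,j}(\cdot\mid x,a)$ and $\widehat P_{h,j}(\cdot\mid x,a)$ be the true and learned laws of the patch $x_h^j$ given $x_{h-1}=x$ and $a$. They are defined for every $x$, through $\phi^\star$ and $\hat\phi$ respectively. Put
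$$e_{h,j}(x)=\max_a\mathsf D^2\big(P_{h,j}(\cdot\mid x,a),\widehat P_{h,j}(\cdot\mid x,a)\big).$$
This function of $x_{h-1}$ reads only the patches in $K^\star\cup\widehat K_{h,j}$. Both observation kernels are products over patches, so Lemma 11(a) and (c) give
$$\mathsf D^2(\mathbb P_\pi,\widehat{\mathbb P}_\pi)\le7\min\Big\{\sum_{h,j}\mathbb E_\pi e_{h,j},\ \sum_{h,j}\widehat{\mathbb E}_\pi e_{h,j}\Big\}.\tag{3}$$
In all such expectations the round-$t$ model is held fixed.

**Lemma 6** (Error on Past Policies). *For every $h$, $\ \sum_j\sum_{\tau\le t}\mathbb E_{\pi_\tau}e_{h,j}\le\Lambda$.*

*Proof.* After step 1 of `FitModel`, every family has score at least $J(\mathsf c^\star)-2$.

Consider one update in step 2. For a family in $\mathcal N$, let $J^{\rm old}$ be its current score. Let $J^{\rm new}$ and $J^{\rm true}$ be its scores with the chosen decoder and with the true decoder in the slot. Lemma 5 gives both $J^{\rm old}\le J^{\rm true}+2L$ and $J^{\rm new}\le J^{\rm true}+2L$. For any subset $\mathcal N'\subseteq\mathcal N$, therefore,
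$$\sum_{\mathcal N'}J^{\rm new}\ge\sum_{\mathcal N}J^{\rm true}-2|\mathcal N|-\sum_{\mathcal N\setminus\mathcal N'}J^{\rm new}\ge\sum_{\mathcal N'}J^{\rm old}-4L|\mathcal N|.$$

The families at step $h$ are affected only by updates of patches at steps $h-1$ and $h$. Over the patches of one step, the sizes $|\mathcal N|$ add up to at most $d+\kappa d\le2\kappa d$. Taking $\mathcal N'$ to be the affected families at step $h$, the final configurations satisfy
$$\sum_j\big(J(\mathsf c^\star_{h,j})-J(\mathsf c_{h,j})\big)\le2d+16\kappa dL.$$
By Lemma 4, the Type I errors at step $h$ sum to at most $10\kappa dL$.

The laws $P_{h,j}$ and $\widehat P_{h,j}$ are the images of $p$ and $p'$ under the same kernel $(z,y)\mapsto q_{h,j}(\cdot\mid z,\hat\phi_{h,j}=y)$. Their distance is therefore no larger. Replacing the average over actions by the maximum costs a factor $A$. ∎

### C.3 The Stopping Rule Certifies Accuracy

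Fix a family and let $I=K^\star\cup\widehat K$. Write $\widehat P(\cdot\mid b,a)$ for the learned patch law when $\hat s_{h-1}[I]=b$. Define
$$\bar e(b)=\mathbb E\max_a\mathsf D^2\big(P_{h,j}(\cdot\mid x,a),\widehat P(\cdot\mid b,a)\big),$$
where the patches $x^i\sim\hat q_{h-1,i}(\cdot\mid b[i])$, $i\in K^\star$, are independent. Whenever $x_{h-1}$ is emitted by the learned model, $\bar e(b)$ is the conditional mean of $e_{h,j}$ on the cell $b$.

**Lemma 7** (True Parent Set). *The set $K^\star$ is consistent, and its cells satisfy $\bar e(b)\le2U(b)$.*

*Proof.* We first show that $n(b)\bar e(b)\le B$.

Let $\mu_\tau$ be the true law of $x_{h-1}$ under $\pi_\tau$. Let $\tilde\mu_\tau$ be its law when only the last transition, from step $h-2$, is replaced by the learned one. For $h=2$ take $\tilde\mu_\tau=\mu_\tau$. Lemma 6 at step $h-1$ and Lemma 11(a) give $\sum_\tau\mathsf D^2(\mu_\tau,\tilde\mu_\tau)\le\Lambda$.

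Put $\tilde n(b)=\sum_\tau\tilde\mu_\tau(\hat s_{h-1}[I]=b)$. By Lemmas 11(b) and 6,
$$\tilde n(b)\bar e(b)\le\sum_\tau\mathbb E_{\tilde\mu_\tau}e_{h,j}\le2\Lambda+4\Lambda .$$
By Lemmas 3(b) and 11(b),
$$n(b)\le2\bar n(b)+L\le4\tilde n(b)+9\Lambda .$$
Since $\bar e\le1$, we get $n(b)\bar e(b)\le33\Lambda=B$.

The cells $b$ and $b^\circ$ agree on $K^\star$, so $\bar e(b)$ and $\bar e(b^\circ)$ average over the same law of $x$. Also, the distance between two learned patch laws equals the distance between the corresponding rows of $\widehat T$, because the label can be read from the patch. The triangle inequality then gives
$$\Delta(b)\le2\bar e(b)+2\bar e(b^\circ),\qquad\bar e(b)\le2\Delta(b)+2\bar e(b^\circ).$$
The first inequality and $n(b)\le n(b^\circ)$ give $n(b)\Delta(b)\le4B$. The second and $\bar e(b^\circ)\le\gamma(b)$ give $\bar e(b)\le2U(b)$. ∎

**Lemma 8** (Accuracy). *If the algorithm returns a model, that model is $\varepsilon$-accurate. Moreover $\mathbb E_\pi e_{h,j}\le5\varepsilon$ for all $\pi,h,j$.*

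*Proof.* In the learned model, $\hat s_h$ is the state of an MDP and the emissions only add independent randomness. So no policy reaches the cell $b$ with probability above $\omega(b)+\alpha$. By Lemma 7, every cell of $K^\star$ is a target. Hence
$$\widehat{\mathbb E}_\pi e_{h,j}\le\sum_b(\omega(b)+\alpha)\min\{1,2U(b)\}\le3\cdot4^\kappa\alpha=\frac{\varepsilon}{7dH}.$$
Now (3) gives the first claim, and Lemma 11(b) gives the second. ∎

### C.4 Bounding the Number of Rounds

**Lemma 9** (Potential). *Fix a step and a set $I$ of at most $2\kappa$ factors. For $t$ in a set $\mathcal T\subseteq[N]$, let $g_t$ be a $[0,1]$-valued function of the patches in $I$ at that step. Suppose $\sum_{\tau\le t}\mathbb E_{\pi_\tau}g_t\le B'$ for all $t\in\mathcal T$, where $B'\ge1$. Then*
$$\sum_{t\in\mathcal T}\mathbb E_{\pi_{t+1}}g_t\le4^{\kappa+1}B'\ln(N+2).$$

*Proof.* The conditional mean $\bar g_t(z)=\mathbb E[g_t\mid s[I]=z]$ does not depend on the policy. Let $\bar n_t(z)=\sum_{\tau\le t}\mathbb P_{\pi_\tau}(s[I]=z)$. The hypothesis gives $(1+\bar n_t(z))\bar g_t(z)\le2B'$. The sum is therefore at most
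$$2B'\sum_z\sum_{t\in\mathcal T}\frac{\bar n_{t+1}(z)-\bar n_t(z)}{1+\bar n_t(z)}.$$
Since $y\le2\ln(1+y)$ on $[0,1]$, each inner sum is at most $2\ln(N+2)$ by telescoping. ∎

The potential counts visits to *true* factor values. It is therefore unaffected when the decoders change.

**Lemma 10** (Termination). *The algorithm returns a model within $N$ rounds.*

*Proof.* Suppose not. Fix a round $t$, with violating target $(h,j,K,b_t)$, and let $\pi=\pi_{t+1}$. View the cell $b=\hat s_{h-1}[K\cup\widehat K]$ as a function of $x=x_{h-1}$, and likewise $b^\circ,\Delta,\gamma,U$. Define
$$e^\circ(x)=\max_a\mathsf D^2\big(P_{h,j}(\cdot\mid x,a),\widehat P(\cdot\mid b^\circ,a)\big),\qquad g_t=\frac{2e^\circ+\gamma}3\in[0,1].$$
Since $b^\circ$ depends only on $b[K]$, the function $g_t$ reads only the patches in $K\cup K^\star$. This set does not involve $\widehat K$. The triangle inequality gives
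$$e^\circ\le2e_{h,j}+2\Delta,\qquad\Delta\le2e_{h,j}+2e^\circ.\tag{4}$$

*Past policies.* We have $n(b)\Delta(b)\le4B$ by consistency, and $n(b)\gamma(b)\le B$. The first inequality in (4), with Lemmas 6 and 3(b), gives
$$3\sum_{\tau\le t}\mathbb E_{\pi_\tau}g_t\le4\Lambda+\sum_b(2n(b)+2L)(4\Delta(b)+\gamma(b))\le4\Lambda+4^\kappa(34B+10L)\le36\cdot4^\kappa B.$$

*The new policy.* The second inequality in (4) gives $U\le2e_{h,j}+3g_t$. Apply Lemma 11(b) to $U/2$, and then (3):
$$\alpha<\widehat{\mathbb E}_\pi U\le2\mathbb E_\pi U+8\,\mathsf D^2(\mathbb P_\pi,\widehat{\mathbb P}_\pi)\le6\,\mathbb E_\pi g_t+60\sum_{h',j'}\mathbb E_\pi e_{h',j'}.$$

*Summing over rounds.* For the first term, group the rounds by the triple $(h,j,K)$ of their target. There are at most $dHM$ groups, and Lemma 9 applies to each with $B'=12\cdot4^\kappa B$.

For the second term, fix $(h',j')$ and group the rounds by $\widehat K_{h',j'}$. There are at most $M$ groups, and Lemma 9 applies to each with $B'=\Lambda$, by Lemma 6. Altogether,
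$$N\alpha<dHM\,4^{\kappa+1}(72\cdot4^\kappa B+60\Lambda)\ln(N+2)\le10^4\cdot16^\kappa dHM\Lambda\ln(N+2).$$
This contradicts (2). ∎

### C.5 Completing the Proof of Theorem 1

Theorem 3 and Lemma 3 together fail with probability at most $\delta$. Otherwise, Lemmas 10 and 8 show that the algorithm returns an $\varepsilon$-accurate model.

It uses at most $4n_{\rm ind}+HN$ episodes. Solving (2) gives
$$N=\widetilde O\big(128^\kappa M\,d^3H^2A\,(A+\ln(|\Phi|/\delta))/\varepsilon\big),$$
and $M\le(ed/\kappa)^\kappa$ gives the stated bound.

Each round makes $O(4^\kappa dHM)$ oracle calls, and `GroupAtoms` makes $O(Hm^2Mn_{\rm ind})$. All calls have polynomial size, and the remaining work is counting. ∎

## D Policy Cover and Identification

### D.1 Proof of Corollary 1

Choose $b$ with $w:=\mathbb P(\hat s_h[I]=b\mid s_h[I]=z)\ge2^{-|I|}$. Let $E$ be the event that $\phi^\star$ outputs $z$ and $\hat\phi$ outputs $b$ on the patches in $I$. For every policy,
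$$\mathbb P_\pi(E)=w\,\mathbb P_\pi(s_h[I]=z),\qquad\widehat{\mathbb P}_\pi(E)=r\,\widehat{\mathbb P}_\pi(\hat s_h[I]=b),$$
where $r\le1$ does not depend on $\pi$. So $\hat\pi=\pi_{h,I,b}$ maximizes $\widehat{\mathbb P}_\pi(E)$ to within $\varepsilon$. Applying Lemma 11(b) twice gives, for every $\pi$,
$$\sqrt{\mathbb P_{\hat\pi}(E)}\ge\sqrt{\mathbb P_\pi(E)}-(2\sqrt2+1)\sqrt\varepsilon.$$
Dividing by $\sqrt w$ proves the first claim. The second follows from $(1-4/\sqrt{200})^2>1/2$. ∎

### D.2 Proof of Corollary 2

We work on the event from the proof of Theorem 1. Fix a family $(h,j)$ and drop these indices. The constant $c$ is taken small enough for the numerical inequalities below.

**Pointwise Accuracy.** Let $\theta$ be any coordinatewise map at step $h-1$ that sends each reachable factor value $z$ to a label $y$ with $W(y\mid z)\ge1/3$. Let $s\in\mathcal S_{h-1}$ and $I=K^\star\cup\widehat K$. By reachability, some policy reaches the event
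$$\{s_{h-1}[I]=s[I],\ \hat s_{h-1}[\widehat K]=\theta(s)[\widehat K]\}$$
with probability at least $3^{-\kappa}\eta$. The error $e$ is constant on this event, so Lemma 8 bounds it there by $\xi$. Mapping the next patch to its true and learned bits gives, for every $a$,
$$\mathsf D^2\Big(T(z\mid s,a)W(y\mid z),\ \widehat T(y\mid\theta(s),a)\,\hat r(z\mid y)\Big)\le\xi,\tag{5}$$
where both arguments are laws of $(z,y)$.

**Consequence of the Margin.** Suppose the factor is not constant. Let $p_+$ and $p_-$ be the largest and smallest values of $T(1\mid s,a)$ over reachable $s$ and all $a$. Reachability gives $p_+\ge\eta$ and $1-p_-\ge\eta$.

The two conditional laws in the margin condition dominate $p_-/p_+$ times and $(1-p_+)/(1-p_-)$ times the uniform law, respectively. One of these two ratios is therefore at most $1-\sigma$. Since $1-\sqrt{1-\sigma}\ge\sigma/2$, two of the unit vectors $\big(\sqrt{T(z\mid s,a)}\big)_{z\in\{0,1\}}$ are at Euclidean distance at least $\sigma\sqrt\eta/2$.

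**Non-Constant Factors.** Suppose a label $y$ has $w=\min_zW(y\mid z)>0$. Apply (5) with $\theta$ given by most likely labels. Each of the unit vectors above is then within $\sqrt{2\xi/w}$ of the ray through $\big(\sqrt{\hat r(z\mid y)/W(y\mid z)}\big)_z$. All these vectors are nonnegative, so each is within $2\sqrt{\xi/w}$ of the unit vector on that ray.

It follows that $\sigma\sqrt\eta/2\le4\sqrt{\xi/w}$, that is, $w\le\varrho<1/2$. So both labels satisfy $\min_zW(y\mid z)\le\varrho$. The map sending each value to its most likely label is therefore a bijection, and it errs with probability at most $\varrho$. We take it as the $j$-th coordinate of $\theta_h$.

**Constant Factors.** The post-processing detects these and fixes their labels. All decisions are made on the unmodified model. Call a row $\widehat T(\cdot\mid b,a)$ *visible* if the planner, at accuracy $\varepsilon$, reaches $\hat s_{h-1}[\widehat K]=b$ with model probability at least $3^{-\kappa}\eta/4$. By Lemma 11(b), every row that appears in (5) is visible. By the same lemma, every visible $b$ is reached in the environment with probability at least $3^{-\kappa}\eta/16$.

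If the factor is constant with value $z$, its learned bit always has law $W(\cdot\mid z)$. By Lemma 8, each visible row is within $\mathsf D$-distance $4\sqrt\xi$ of this law. Any two visible rows are thus within $8\sqrt\xi$.

If the factor is not constant, (5) shows that passing a row through $\hat r$ recovers the true row to within $\sqrt\xi$. So two visible rows are at distance at least $\sigma\sqrt\eta/(2\sqrt2)-2\sqrt\xi$.

Comparing the diameter of the visible rows with $\sigma\sqrt\eta/4$ therefore separates the two cases. For a constant factor, let $y$ be a most likely label of some visible row. Then $W(y\mid z)\ge1/2-4\sqrt{2\xi}\ge1/3$. Replace the factor's decoder and table by the constant $y$, and let the $j$-th coordinate of $\theta_h$ be the bijection that sends $z$ to $y$.

**Combining the Cases.** Let $\theta_1$ be the identity. All the maps $\theta_h$ are admissible in (5). A union bound over factors gives the decoding claim.

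Given $(s,a)$, the bits of $\hat s_h$ are independent. By (5) and Lemma 11(a), their joint law is within TV distance $\sqrt{2d\xi}$ of $\widehat T_h(\cdot\mid\theta_{h-1}(s),a)$. By the decoding claim, it is within $d\varrho$ of the law of $\theta_h(s_h)$. ∎

## E Proof of the Lower Bound

**Dynamics.** Arrange $\kappa k$ of the first $d-1$ factors into $\kappa$ registers of $k$ bits. The registers are filled one after another, each in $\log_2k$ steps.

In a register's first step, its first bit becomes $\mathbf 1\{a=1\}$ and its second becomes $\mathbf 1\{a\ne1\}$. In each later step, bit $i$ is passed to position $2i-1$ if $a=1$ and to position $2i$ otherwise, and the other of the two positions becomes $0$. All other factors keep their values, including during any idle steps.

At step $H-1$ each register has exactly one active bit, at a position chosen by the agent. An *arm* consists of these $\kappa$ positions and the last action, so there are $Q$ arms. One arm is secret. In the last transition, factor $d$ becomes $1$ with probability $\eta$ if the $\kappa$ secret bits are active and the secret action is played. Otherwise it stays $0$. We call an episode with $s_H[d]=1$ a *hit*.

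Every factor has at most $\kappa$ parents, and every reachable state can be reached with probability at least $\eta$. Non-constant deterministic factors have margin $1$. For the last factor, the conditional law given $1$ is a point mass. The conditional law given $0$ assigns that point probability $(1-\eta)/(2^\kappa A-\eta)\le1/4$, so the margin is at least $3/4$.

**Emissions.** Each factor emits a single atom equal to its value, except for factor $d$ at step $H$. Choose a prime $p\in[16Q\ell^2/\eta,\ 32Q\ell^2/\eta]$ and a secret polynomial $f$ of degree less than $\ell$ over $\mathbb F_p$. On a hit, the last atom is a uniform point on the graph of $f$. Otherwise it is a uniform point of $\mathbb F_p^2$ off the graph. One decoder per polynomial gives a realizable class with $|\Phi|=p^\ell$.

**Indistinguishability.** Draw the secret arm and $f$ uniformly, and suppose the algorithm uses at most $n\le Q\ell/(8\eta)$ episodes. We compare with a reference experiment in which the last atom is always uniform on $\mathbb F_p^2$.

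Making the emissions on non-hits uniform on $\mathbb F_p^2$ costs at most $n/p$ in total variation. The values of $f$ at $\ell$ distinct points are independent and uniform. So the emissions on the first $\ell$ hits are within TV distance $\ell^2/p$ of independent uniform points. Except with probability $(n+\ell^2)/p\le1/64$, the two experiments can therefore be coupled to agree until hit number $\ell+1$.

In the reference experiment the transcript is independent of the secret arm. The expected number of hits is then at most $n\eta/Q\le\ell/8$. More than $\ell$ hits occur with probability at most $1/8$.

A policy's distribution over arms is the same in every instance. It reaches $s_H[d]=1$ with probability at least $\eta/2$ only if it plays the secret arm with probability at least $1/2$. Two policies do this for at most four arms. The success probability is thus at most
$$4/Q+1/8+1/64<1/2 .$$
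So on some instance the algorithm succeeds with probability less than $1/2$.

Finally, Corollary 1 with $I=\{d\}$ turns an $(\eta/400)$-accurate model into two such policies without further samples. ∎

## F Supporting Results

**Lemma 11** (Hellinger Distance).

*(a) $\mathsf D$ is a metric and does not increase under a common Markov kernel. Also $\mathrm{TV}\le\sqrt2\,\mathsf D$ and $\mathsf D^2(\otimes_iP_i,\otimes_iQ_i)\le\sum_i\mathsf D^2(P_i,Q_i)$.*

*(b) If $g$ takes values in $[0,1]$, then $|\sqrt{\mathbb E_Pg}-\sqrt{\mathbb E_Qg}|\le\sqrt2\,\mathsf D(P,Q)$. Hence $\mathbb E_Pg\le2\mathbb E_Qg+4\mathsf D^2(P,Q)$.*

*(c) If $P$ and $Q$ are the laws of a sequence generated by kernels $P_i(\cdot\mid X_{<i})$ and $Q_i(\cdot\mid X_{<i})$, then*
$$\mathsf D^2(P,Q)\le7\,\mathbb E_P\sum_i\mathsf D^2\big(P_i(\cdot\mid X_{<i}),Q_i(\cdot\mid X_{<i})\big).$$

*Proof.* Part (a) is standard. Part (b) is the $L^2$ triangle inequality for $\sqrt{g\,dP}$ and $\sqrt{g\,dQ}$. Part (c) is Lemma D.2 of Foster et al. (2024), which builds on Jayram (2009). ∎

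**Lemma 12** (Least Squares). *Take $n$ i.i.d. examples with binary labels and regression function $g^\star$, and a finite class $\mathcal G$ of $[0,1]$-valued functions. With probability at least $1-\delta'$, for every $g\in\mathcal G$, the empirical excess square loss of $g$ over $g^\star$ differs from $\|g-g^\star\|^2$ by at most*
$$\tfrac12\|g-g^\star\|^2+C\ln(2|\mathcal G|/\delta')/n.$$
*In particular, the empirical minimizer has squared error at most $3\min_{g\in\mathcal G}\|g-g^\star\|^2+4C\ln(2|\mathcal G|/\delta')/n$.*

*Proof.* The excess loss on one example lies in $[-1,1]$. It has mean $\|g-g^\star\|^2$ and variance at most $4\|g-g^\star\|^2$. Apply Bernstein's inequality and a union bound. ∎

**Lemma 13** (Adaptive Data).

*(a) Suppose that, given the past, $X_\tau\sim\mu_\tau$ and then $V_\tau\sim p(\cdot\mid X_\tau)$. For a fixed kernel $p'$, with probability at least $1-e^{-\ell}$, for all $t$,*
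$$\sum_{\tau\le t}\mathbb E_{X\sim\mu_\tau}\mathsf D^2\big(p(\cdot\mid X),p'(\cdot\mid X)\big)\le\frac12\sum_{\tau\le t}\ln\frac{p(V_\tau\mid X_\tau)}{p'(V_\tau\mid X_\tau)}+\ell.$$

*(b) Let $n_t$ be a sum of adapted indicators, and let $\bar n_t$ be the sum of their conditional means. With probability at least $1-2e^{-\ell}$, for all $t$, $n_t\le2\bar n_t+\ell$ and $\bar n_t\le2n_t+2\ell$.*

*Proof.* For (a), the conditional mean of $\sqrt{p'/p}$ at time $\tau$ is $1-\mathbb E_{\mu_\tau}\mathsf D^2\le\exp(-\mathbb E_{\mu_\tau}\mathsf D^2)$. So $\prod_{\tau\le t}\sqrt{p'/p}\,\exp(\mathbb E_{\mu_\tau}\mathsf D^2)$ is a nonnegative supermartingale. For (b), so are $\exp(n_t-(e-1)\bar n_t)$ and $\exp((1-1/e)\bar n_t-n_t)$. Apply Ville's inequality to each. ∎
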